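# A sharp covariance threshold for fully backward regression on Gaussian grids

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the fully backward Monte-Carlo regression scheme of Izydorczyk, Oudjane and Russo, which fits a Gaussian grid to the optimally controlled dynamics. We consider drifts that are linear up to a bounded term. The number of paths, the number of time steps and the polynomial degree tend to infinity, in that order. Under regularity assumptions, the scheme converges if the covariance of the grid it aims at grows, relative to the linear flow, at more than half the rate of the noise. The constant one half is sharp. Every smooth Gaussian grid that falls below this rate, at one time and in one direction, is the grid selected by the scheme for some smooth linear problem whose computed value diverges exponentially along a sequence of degrees. We also give an explicit control problem on which the scheme diverges, with exact asymptotics, although regression on a Brownian grid converges.

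**2020 AMS-classification**: 65C05; 65C30; 65M12; 65M70; 60H30; 93E20.

## 1 Introduction

Regression Monte-Carlo methods approximate a value function on a simulated cloud of points, called the grid. In stochastic control one would like this cloud to follow the optimally controlled process, which often occupies a small part of the state space. In this paper we determine how far a Gaussian grid can be concentrated before polynomial regression ceases to be a convergent method.

We are interested in Hamilton-Jacobi-Bellman equations
$$
\partial_tv+\mathcal Lv+H(t,x,\nabla v)=0,\quad v(T,\cdot)=g,\qquad \mathcal L:=\tfrac12\mathrm{Tr}(\Sigma(t)\nabla^2)+B(t)x\cdot\nabla, \tag{1.1}
$$
associated with a drift $B(t)x+\beta(t,x,u)$, where $\beta$ is bounded and $u$ is the control.

Izydorczyk, Oudjane and Russo [8] represent $v$ along a time-reversed Ornstein-Uhlenbeck process with an arbitrary affine drift. The only condition on this process is that its covariance $Q(t)$ stay non-negative down to time zero. They derive a heuristic algorithm in which $v$ is regressed on polynomials of degree $p$, while the affine drift is fitted by least squares to the optimal one. With $p=2$ it performs very well on a model of thermostatic loads of the form (1.1). Two questions remain.

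1. Does the algorithm converge when its parameters are refined?
2. Is the freedom in the choice of the grid, which is complete in the representation formula, preserved by the regression?

Changes of drift were also proposed in [4], and time-reversal schemes were studied numerically for linear-quadratic problems in [10]. Error analyses such as [6] need a driver that is Lipschitz in the gradient, uniformly in space. An affine change of drift destroys this property. Stability with respect to the time step is treated in [2]. For drivers independent of the gradient, [5] gives a sufficient norm-stability condition on the sampling law and verifies it for Student laws.

The closest results concern spectral methods. Hermite approximations of diffusion equations with a fixed weight are known to be unstable, and Ma, Sun and Tang [9], following Funaro and Kavian [7], restored stability by a time-dependent scaling. Our Proposition 4.1 adapts their energy method to the backward, multidimensional setting. We know of no matching necessary condition for the convergence of the computed value, and of no convergence or divergence result for the algorithm of [8].

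We first let the number of paths, and then the number of time steps, tend to infinity. Proposition 3.1 identifies the limit $v^p$, which carries the error that simulation cannot remove. Its behaviour as $p\to\infty$ is governed by the symmetric matrix
$$
D(t):=\dot Q(t)-B(t)Q(t)-Q(t)B(t)^\top-\tfrac12\Sigma(t), \tag{1.2}
$$
which we call the *margin* of the grid. Theorem 4.2 shows that the adaptive algorithm converges if the value function is smooth, the feedback is Lipschitz in the gradient, and the grid fitted to the exact optimal drift has a positive definite margin.

Our main result is the converse, Theorem 4.5. Take any smooth grid whose margin has a negative eigenvalue at some time, and any point $x_0$. Then there is a smooth problem, even one without control, for which the algorithm selects exactly this grid and $v^p(0,x_0)$ diverges exponentially along a subsequence. When $B=0$, this covers every stationary grid, however wide, on every horizon, however short. It follows that a Gaussian grid can guarantee convergence only if it keeps at least half the covariance of the uncontrolled process (Corollary 4.6).

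The instability behind this result affects high modes located far from the centre of the grid, and it may last only a short time. The proof has to show that no bounded drift suppresses it, and that it reaches the computed value. For the first point we use the logarithmic convexity method of Agmon and Nirenberg [1]. For the second we show that three tiny impulses of the drift, invisible to the least squares fit, couple any non-constant polynomial to any other polynomial at subexponential cost.

Finally, Section 5 gives explicit one-dimensional control problems in which a wide cloud is steered to a narrow target. There the computed feedback and the adaptive grid both converge. Nevertheless, for $g(x)=|x|^3$, $T>2$ and even $p$,
$$
v^p(0,0)\sim(-1)^{p/2}\,\frac{12(T-1)}{\pi T}\,p^{-5/2}(T-1)^{p/2}.
$$
The leading term is a divergent Gram-Charlier series, a phenomenon that goes back to Cramér [3]. We prove that neither the nonlinearity nor the adaptation cancels it.

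## 2 Notations

$P_p$ denotes the space of polynomials of total degree at most $p$. For a non-degenerate Gaussian law $\mu$, $\Pi_\mu=\Pi_\mu^p$ is the orthogonal projection of $L^2(\mu)$ onto $P_p$, and $\|\varphi\|_{1,\mu}^2:=\int(\varphi^2+|\nabla\varphi|^2)\,d\mu$. A *grid* is a $C^1$ curve $(m(t),Q(t))$ with $Q(t)$ positive definite. We identify it with $\mu_t=\mathcal N(m(t),Q(t))$. Symmetric matrices are ordered as quadratic forms. The constants $c,C>0$ may change from line to line and never depend on $p$.

We write $\gamma$ for the standard Gaussian law on $\mathbb R$ and for its density, and $\Pi:=\Pi_\gamma$. Unless stated otherwise, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $L^2(\gamma)$. Let $h_j$ be the orthonormal Hermite polynomials, $\partial:=d/dy$ and $\partial^*:=y-\partial$. Then
$$
\partial h_j=\sqrt j\,h_{j-1},\qquad \partial^*h_j=\sqrt{j+1}\,h_{j+1},\qquad \|\partial w\|\le\sqrt p\,\|w\|\quad(w\in P_p). \tag{2.1}
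$$
We also use the following classical facts [11]. One has $|h_j(0)|\le1$, and $h_j(0)\sim(-1)^{j/2}(2/(\pi j))^{1/4}$ for even $j$. On each compact set, $|h_j|\le C(1+j)^{-1/4}$.

## 3 The limit of the fully backward scheme

### 3.1 The control problem and the algorithm

Let $A$ be a compact set of controls. The value function $v$ is associated with the dynamics
$$
dX_t=\big(B(t)X_t+\beta(t,X_t,\alpha_t)\big)dt+\sigma(t)dW_t
$$
in $\mathbb R^d$, the running cost $f$ and the terminal cost $g$. We set $\Sigma:=\sigma\sigma^\top$ and
$$
H(t,x,z):=\min_{u\in A}\{f(t,x,u)+\beta(t,x,u)\cdot z\}.
$$
Throughout the paper, $B$ and $\sigma$ are $C^\infty$ on $[0,T]$ and $\sigma(t)$ is invertible.

**Assumption 1.** The function $\beta$ is continuous, bounded and uniformly Lipschitz in $x$. The functions $f$, $g$ and $\nabla g$ are continuous with polynomial growth. The minimum defining $H$ is attained at a single point $u^*(t,x,z)$, and $\beta^*(t,x,z):=\beta(t,x,u^*(t,x,z))$ is uniformly Lipschitz in $z$.

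The thermostatic model of [8] fulfills Assumption 1. For convergence we also need some regularity.

**Assumption 2.** The value function is a $C^{1,2}([0,T]\times\mathbb R^d)$ solution of (1.1), and $v,\partial_tv,\nabla v,\nabla^2v$ have polynomial growth.

We recall Algorithm 1 of [8]. Let $\delta=T/n$ and $t_k=k\delta$, and fix a non-degenerate law $\nu=\mathcal N(\bar m_n,\bar Q_n)$. Draw $N$ independent points $\xi_n^i\sim\nu$, and set $v_n=g$ and $Y_n^i=g(\xi_n^i)$.

At step $k=n-1,\dots,0$, let $ax+c$ be the affine least squares fit of $Bx+\beta^*(t_{k+1},x,\nabla v_{k+1}(x))$ on the points $\xi^i_{k+1}$. With independent standard Gaussian vectors $\varepsilon_k^i$, set
$$
\begin{aligned}
\bar m_k&=e^{-a\delta}\bar m_{k+1}-c\delta,\qquad \bar Q_k=e^{-a\delta}\bar Q_{k+1}e^{-a^\top\delta}-\Sigma\delta,\\
\xi_k^i&=\xi^i_{k+1}-\big(a\xi^i_{k+1}+c+\Sigma\bar Q_{k+1}^{-1}(\xi^i_{k+1}-\bar m_{k+1})\big)\delta+\sigma\sqrt\delta\,\varepsilon_k^i,\\
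Y_k^i&=Y^i_{k+1}+\delta F_{k+1}(\xi^i_{k+1}),
\end{aligned} \tag{3.1}
$$
where $F_{k+1}(x):=H(t_{k+1},x,\nabla v_{k+1}(x))+(Bx-ax-c)\cdot\nabla v_{k+1}(x)$. Then $v_k\in P_p$ is the least squares fit of the $Y_k^i$ on the $\xi_k^i$.

All coefficients are evaluated at $t_{k+1}$. (Step 1 of the printed algorithm has $t_k$ in the drift; we follow the recursion from which it is derived.) The algorithm also has a repair step for the case where $\bar Q_k$ has a negative eigenvalue. That step will not be triggered here.

### 3.2 Around a system of backward ODEs

Given a grid $(\mu_t)$, consider the equation in $P_p$
$$
\partial_tv^p+\mathcal Lv^p+\Pi_{\mu_t}H(t,\cdot,\nabla v^p)=0,\qquad v^p(T)=\Pi_{\mu_T}g. \tag{3.2}
$$
It has a unique solution, since $H$ is uniformly Lipschitz in $z$. The adaptive rule couples it with
$$
\begin{cases}
\dot m=Bm+\int\beta^*(t,x,\nabla v^p)\,d\mu_t,\\[2pt]
\dot Q=BQ+QB^\top+\Sigma+R+R^\top,\qquad R:=\int\beta^*(t,x,\nabla v^p)(x-m)^\top d\mu_t,\\[2pt]
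\mu_T=\nu.
\end{cases} \tag{3.3}
$$
The vector field of (3.2)-(3.3) is continuous in time and locally Lipschitz in $(v^p,m,Q)$. For $(m,Q)$ this follows by differentiating the Gaussian density. We denote the maximal solution by $(v^p,m^p,Q^p)$, and its grid by $\mu^p_t$. The solution of (3.3) with $\nabla v$ in place of $\nabla v^p$ is called the *ideal grid*.

**Proposition 3.1.** *Suppose Assumption 1. Fix $p$, and suppose that (3.2)-(3.3) has a solution on $[0,T]$. Then the output of the algorithm satisfies, almost surely,*
$$
\lim_{n\to\infty}\lim_{N\to\infty}v_0=v^p(0,\cdot).
$$

**Proof.**

1. Consider first the recursion in which empirical means are replaced by expectations. Its parameters are deterministic, so $(\xi_k)$ is a Gaussian Markov chain. Let $\mathcal N(m_k,Q_k)$ be the law of $\xi_k$, let $\Pi_k$ be the associated projection, and set $\mathcal K_k\varphi(x):=\mathbb E(\varphi(\xi_{k+1})\mid\xi_k=x)$. Both $\mathcal K_k$ and its adjoint preserve $P_p$, hence $\Pi_k\mathcal K_k=\mathcal K_k\Pi_{k+1}$. The Markov property gives
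$$
v_k=\mathcal K_k\Pi_{k+1}(v_{k+1}+\delta F_{k+1}).
$$

2. By Gaussian conditioning, the kernel $\mathcal K_k$ has covariance $\Sigma\delta+O(\delta^2)$. Its mean is the affine function $x+\delta(ax+c+\Gamma(x))$, up to $O(\delta^2)$ in the coefficients, where
$$
\Gamma(x):=\Sigma\bar Q_{k+1}^{-1}(x-\bar m_{k+1})-\Sigma Q_{k+1}^{-1}(x-m_{k+1}).
$$
Therefore $v_{n-1}=\Pi_\nu g+O(\delta)$ and, for $k<n-1$,
$$
v_k=v_{k+1}+\delta\big(\mathcal Lv_{k+1}+\Pi_{k+1}H(t_{k+1},\cdot,\nabla v_{k+1})+\Gamma\cdot\nabla v_{k+1}\big)+O(\delta^2).
$$
Similarly, up to $O(\delta^2)$, the moments make a backward Euler step for
$$
\begin{aligned}
\dot{\bar m}&=a\bar m+c,&\dot{\bar Q}&=a\bar Q+\bar Qa^\top+\Sigma,\\
\dot m&=am+c+\Sigma\bar Q^{-1}(m-\bar m),\quad&\dot Q&=(a+\Sigma\bar Q^{-1})Q+Q(a+\Sigma\bar Q^{-1})^\top-\Sigma.
\end{aligned}
$$
Here $a$ and $c$ solve the normal equations $am+c=Bm+\int\beta^*d\mu$ and $aQ=BQ+R$. The remainders are locally uniform. We thus have a consistent one-step scheme for a locally Lipschitz ODE. That ODE is solved by the solution of (3.2)-(3.3) together with $(\bar m,\bar Q)=(m,Q)$. Hence the scheme converges, and all the $\bar Q_k$ are positive definite for large $n$.

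3. Fix such an $n$. Each pair $(\xi^i_k,Y^i_k)$ is a function of the Gaussian inputs of index $i$ and of finitely many parameters already computed. This function is continuous in the parameters and has polynomial growth in the inputs, locally uniformly in the parameters. The limiting Gram matrices are invertible. By the uniform law of large numbers and backward induction on $k$, all the parameters converge almost surely to those of item 1. ∎

**Remark 3.2.** The fitted drift $ax+c$ has cancelled from (3.2). It acts on the limit only through the marginal laws $\mu_t$.

## 4 The convergence threshold

### 4.1 Grids with positive margin

**Proposition 4.1.** *Suppose Assumptions 1 and 2. Let $M>0$ and $\epsilon\in\,]0,\frac12]$. There is a sequence $\omega_p\to0$ with the following property. For every grid on an interval $[t_0,T]$ such that $D\ge\epsilon\Sigma$ and $m,\dot m,Q,Q^{-1},\dot Q$ are bounded by $M$, the solution of (3.2) satisfies*
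$$
\sup_{t\in[t_0,T]}\|v^p(t)-v(t)\|_{1,\mu_t}\le\omega_p .
$$

**Proof.** In this proof, norms and scalar products refer to $\mu_t$. Set $z:=Q^{-1}(x-m)$.

1. Expanding $\int|\sigma^\top(\nabla\varphi-\frac12z\varphi)|^2d\mu_t\ge0$ and integrating the cross term by parts, we get
$$
\tfrac14\|\varphi\,\sigma^\top z\|^2\le\|\sigma^\top\nabla\varphi\|^2+\tfrac12\mathrm{Tr}(\Sigma Q^{-1})\|\varphi\|^2. \tag{4.1}
$$
With $V:=D-\frac12\Sigma$, Gaussian integration by parts also gives
$$
\frac d{dt}\int\varphi\,d\mu_t=\int\Big(\mathcal L\varphi+(\dot m-Bm)\cdot\nabla\varphi+\tfrac12\big(z^\top Vz-\mathrm{Tr}(VQ^{-1})\big)\varphi\Big)d\mu_t .
$$
Set $w:=v^p-\Pi_{\mu_t}v$. We apply this identity to $w^2$ and use $\mathcal L(w^2)=2w\mathcal Lw+|\sigma^\top\nabla w|^2$. Since $\frac12V\ge-\frac14(1-2\epsilon)\Sigma$, (4.1) yields
$$
\frac d{dt}\|w\|^2\ge2\langle(\partial_t+\mathcal L)w,w\rangle+2\epsilon\|\sigma^\top\nabla w\|^2-C\|w\|\,\|w\|_1 . \tag{4.2}
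$$

2. Set $r:=v-\Pi_{\mu_t}v$. By (1.1) and (3.2),
$$
\langle(\partial_t+\mathcal L)w,w\rangle=\langle(\partial_t+\mathcal L)r,w\rangle-\langle H(t,\cdot,\nabla v^p)-H(t,\cdot,\nabla v),w\rangle .
$$
The last term is bounded by $C(\|\nabla w\|+\|\nabla r\|)\|w\|$. Differentiating the relation $r\perp P_p$ gives $\langle\partial_tr,w\rangle=-\langle r,w\,\partial_t\log\mu_t\rangle$, and $|\partial_t\log\mu_t|\le C(1+|z|)^2$. By (4.1), and one integration by parts for the term $\mathcal Lr$,
$$
|\langle(\partial_t+\mathcal L)r,w\rangle|\le C\|r\|_1\|w\|_1.
$$
Young's inequality in (4.2) now gives $\frac d{dt}\|w\|^2\ge-C\|w\|^2-C\|r\|_1^2$. Since $w(T)=0$, Gronwall's lemma implies $\sup_t\|w\|\le C\sup_t\|r\|_1$. By (2.1), applied in each normalized coordinate,
$$
\sup_t\|v^p-v\|_1\le C\sqrt p\,\sup_t\|r\|_1 .
$$

3. The Hermite expansion gives $\sqrt p\,\|r\|_1\le C\|(I-\Pi_{\mu_t}^{p-2})\nabla^2v(t)\|$. The right-hand side is a continuous function of $(t,m,Q)$ on a compact set, and it decreases to zero as $p\to\infty$. By Dini's theorem the convergence is uniform. ∎

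**Theorem 4.2.** *Suppose Assumptions 1 and 2. Suppose that the ideal grid exists on $[0,T]$ and that its margin is positive definite there. Then (3.2)-(3.3) has a solution on $[0,T]$ for large $p$, the curve $(m^p,Q^p)$ converges to the ideal grid in $C^1$, and*
$$
\sup_{t\in[0,T]}\|v^p(t)-v(t)\|_{1,\mu_t^p}\longrightarrow0 .
$$

**Proof.** There are $\eta,\epsilon,M>0$ such that Proposition 4.1 applies to every curve within $C^1$-distance $\eta$ of the ideal grid on an interval $[t_0,T]$. Since $\Pi_\nu g\to g$ for $\|\cdot\|_{1,\nu}$, the curve $(m^p,Q^p)$ has this property near $T$ when $p$ is large.

On any interval $[t_0,T]$ where it has this property, replacing $\nabla v^p$ by $\nabla v$ changes the right-hand side of (3.3) by at most $C\omega_p$. By Gronwall's lemma, the $C^1$-distance is then at most $C\omega_p$, which is less than $\eta/2$ for large $p$. The interval can therefore be extended to $[0,T]$. ∎

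### 4.2 Grids with negative margin

We begin with $d=1$, $B=0$, a single control value, and a $C^\infty$ grid. Set $x=m(t)+\sqrt{Q(t)}\,y$ and
$$
w(t,y):=v^p(t,x),\qquad\phi(t,y):=\frac{\beta(t,x)-\dot m(t)}{\sqrt{Q(t)}},\qquad\psi(t,y):=f(t,x).
$$
Since $y\partial=\partial^2+\partial^*\partial$, equation (3.2) becomes
$$
-\partial_tw=\mathcal A(t)w+\Pi(\phi\,\partial w)+\Pi\psi,\qquad\mathcal A:=\kappa_1\partial^2-\kappa_2\,\partial^*\partial, \tag{4.3}
$$
where $\kappa_1:=(\Sigma-\dot Q)/(2Q)$ and $\kappa_2:=\dot Q/(2Q)$. Note that $\kappa_1-\kappa_2=-D/Q$. The grid solves (3.3), with $\nu=\mu_T$, if and only if
$$
\langle\phi(t,\cdot),1\rangle=0,\qquad\langle\phi(t,\cdot),y\rangle=-\kappa_1(t),\qquad t\in[0,T]. \tag{4.4}
$$
Let $C_b^\infty$ be the Fréchet space of functions on $[0,T]\times\mathbb R$ whose derivatives of all orders are bounded. For $t\le s$, let $U^\phi(t,s):w(s)\mapsto w(t)$ be the propagator on $P_p$ of (4.3) with $\psi=0$. It fixes constants.

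The first lemma says that no bounded drift suppresses the instability.

**Lemma 4.3.** *Let $t_0\in\,]0,T[$ satisfy $D(t_0)<0$, and let $L>0$. There are $t_1\in\,]0,t_0[$ and $\lambda>0$ such that, for large $p$ and every $\phi\in C_b^\infty$ with $\|\phi\|_\infty\le L$,*
$$
\|\partial\,U^\phi(t_1,t_0)\|\ge e^{\lambda p}.
$$

**Proof.**

1. The adjoint of $\mathcal A$ in $P_p$ is $\mathcal A^*=\Pi\mathcal A^\dagger$, where $\mathcal A^\dagger:=\kappa_1(\partial^*)^2-\kappa_2\partial^*\partial$. By (2.1),
$$
\mathcal A\mathcal A^\dagger-\mathcal A^\dagger\mathcal A=\kappa_1^2(4\partial^*\partial+2)-2\kappa_1\kappa_2\big(\partial^2+(\partial^*)^2\big).
$$
Since $\Pi$ is a contraction, every $w\in P_p$ satisfies
$$
\|\mathcal Aw\|^2-\|\mathcal A^*w\|^2\ge\|\mathcal Aw\|^2-\|\mathcal A^\dagger w\|^2\ge-Cp\|w\|^2. \tag{4.5}
$$
The useful feature is that this bound has order $p$, although $\|\mathcal A\|^2$ has order $p^2$.

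2. Let $w(t)=U^\phi(t,t_0)w(t_0)$ with $w(t_0)\neq0$, and let a prime denote $-d/dt$. Set
$$
\mathcal S:=\tfrac12(\mathcal A+\mathcal A^*),\qquad\Lambda:=\frac{\langle\mathcal Sw,w\rangle}{\|w\|^2},\qquad r:=(\mathcal S-\Lambda)w.
$$
Since $r\perp w$, we have
$$
\begin{aligned}
\|w\|^2\Lambda'&=\langle\mathcal S'w,w\rangle+2\langle r,w'\rangle\\
&=\langle\mathcal S'w,w\rangle+2\|r\|^2+\tfrac12\big(\|\mathcal Aw\|^2-\|\mathcal A^*w\|^2\big)+2\langle r,\phi\,\partial w\rangle .
\end{aligned}
$$
The last term is at least $-2\|r\|^2-\frac12L^2p\|w\|^2$, and $\|\mathcal S'\|\le Cp$. Together with (4.5), this gives $\Lambda'\ge-C(1+L^2)p$.

3. Choose $w(t_0):=\sum_{p-\sqrt p\le j\le p}h_j$, and set $k:=-D(t_0)/(4Q(t_0))>0$. By (2.1), $\Lambda(t_0)\sim4kp$. By item 2, there is $t_1\in\,]0,t_0[$, independent of $p$ and $\phi$, such that $\Lambda\ge2kp$ on $[t_1,t_0]$ for large $p$. On this interval,
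$$
(\log\|w\|)'\ge\Lambda-L\sqrt p\ge kp .
$$
Moreover $2kp\|w\|^2\le\langle\mathcal Aw,w\rangle\le C\sqrt p\,\|\partial w\|\,\|w\|$, so $\|\partial w\|\ge\|w\|$ for large $p$. The lemma follows with $\lambda=k(t_0-t_1)$. ∎

The second lemma couples two prescribed polynomials by perturbations of the drift which preserve (4.4). It is proved in the Appendix.

**Lemma 4.4.** *There is an absolute integer $K\ge3$ such that the following holds with $\eta:=p^{-K}$. Let $\phi\in C_b^\infty$, and let $p$ be large, depending only on $\kappa_1,\kappa_2$ and $\|\phi\|_\infty$. For all $q,w\in P_p$ and every interval $[s,s+3\eta]\subset[0,T]$, there are $\varphi_1,\varphi_2,\varphi_3\in C_b^\infty$, vanishing outside this time interval, with the following properties.*

1. *Each $\varphi_i(t,\cdot)$ is orthogonal to $1$ and $y$.*
2. *For every $r$, $\|\varphi_i\|_{C^r}\le C_rp^{C_r}e^{-\sqrt p}$, where $C_r$ depends only on $r$.*
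3. *The operator $\Delta:=\sum_{I\subset\{1,2,3\}}(-1)^{3-|I|}\,U^{\phi+\sum_{i\in I}\varphi_i}(s,s+3\eta)$ satisfies*
$$
|\langle q,\Delta w\rangle|\ge e^{-4\sqrt p}\,\|q\|\,\|\partial w\|.
$$

We now state the main result, for general $d$, $B$ and $\sigma$.

**Theorem 4.5.** *Let $(m,Q)$ be a $C^\infty$ grid on $[0,T]$ whose margin has a negative eigenvalue at some time. Let $\pi$ be a probability on $\mathbb R^d$ with moments of all orders, for instance $\mu_0$ or a Dirac mass. There is a problem with a single control value, $g=0$, and smooth $\beta,f$, bounded together with all their space derivatives, such that the following hold.*

1. *Assumptions 1 and 2 are fulfilled.*
2. *For $\nu=\mu_T$ and every $p$, the system (3.2)-(3.3) has a solution on $[0,T]$. Its grid is $(m,Q)$, which is also the ideal grid.*
3. $\displaystyle\limsup_{p\to\infty}\frac1p\log\Big|\int v^p(0,x)\,\pi(dx)\Big|>0.$

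*If $d=1$ and $B=0$, these conclusions hold for a residual subset of the pairs $(\phi,\psi)\in(C_b^\infty)^2$ satisfying (4.4).*

**Proof.** For such data Assumption 1 is immediate. Assumption 2 follows by differentiating the flow in the Feynman-Kac formula. By continuity, the margin has a negative eigenvalue at some $t_0\in\,]0,T[$. In items 1 to 3 we suppose $d=1$ and $B=0$.

1. Let $\mathcal X$ be the set of pairs $(\phi,\psi)\in(C_b^\infty)^2$ satisfying (4.4). It is a closed affine subspace, and it contains $(-\sqrt e\,\kappa_1(t)\sin y,\,0)$. Conclusion 2 holds on all of $\mathcal X$, by uniqueness for (3.3).

   Write
$$
J_p(\phi,\psi):=\int v^p(0,\cdot)\,d\pi=\langle q_0,w(0)\rangle,
$$
where $q_0\in P_p$ and $\langle q_0,1\rangle=1$. The map $J_p$ is continuous on $\mathcal X$. Fix $L$, let $\mathcal X_L:=\mathcal X\cap\{\|\phi\|_\infty<L\}$, and take $t_1,\lambda$ from Lemma 4.3. The sets
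$$
\mathcal O_n:=\{(\phi,\psi)\in\mathcal X_L:\ |J_p(\phi,\psi)|>e^{\lambda p/2}\text{ for some }p\ge n\}
$$
are open. By Baire's theorem, and a countable union over $L$, it suffices to prove that each is dense in $\mathcal X_L$.

2. Fix $(\phi,\psi)\in\mathcal X_L$ and a large $p$. We construct seven perturbations, going backward in time.

   The first adds $e^{-\sqrt p}\rho(t)\sin y$ to $\psi$. Here $\rho$ is a fixed smooth probability density rescaled to have support in $[t_0+3\eta,t_0+4\eta]$. Propagators within this interval equal $I+O(\eta p)$. So the perturbation changes $w(t_0+3\eta)$ by
$$
w_0=e^{-\sqrt p}\big(\Pi\sin+O(\eta p)\big).
$$
Since $\langle\sin,h_1\rangle=e^{-1/2}$, we have $\|\partial w_0\|\ge\frac12e^{-\sqrt p}$.

   Let $U:=U^\phi(t_1,t_0)$. Choose a unit vector $z$ such that $q_1:=(\partial U)^*z$ has norm $\|\partial U\|$. Lemma 4.4, applied to $(q_1,w_0)$ on $[t_0,t_0+3\eta]$, gives three perturbations of $\phi$ and an operator $\Delta_1$ with
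$$
\|\partial U\Delta_1w_0\|\ge|\langle q_1,\Delta_1w_0\rangle|\ge\tfrac12e^{\lambda p-5\sqrt p}.
$$

   Finally, let $q_2:=U^\phi(0,t_1-3\eta)^*q_0$. Propagators fix constants, so $\langle q_2,1\rangle=1$ and $\|q_2\|\ge1$. Lemma 4.4, applied to $(q_2,U\Delta_1w_0)$ on $[t_1-3\eta,t_1]$, gives three more perturbations and an operator $\Delta_2$ with
$$
|\langle q_2,\Delta_2U\Delta_1w_0\rangle|\ge\tfrac12e^{\lambda p-9\sqrt p}. \tag{4.6}
$$

3. The scalar product in (4.6) is exactly the alternating sum of $J_p$ over the $2^7$ ways of adding or omitting the seven perturbations. For large $p$, one of these pairs therefore satisfies $|J_p|>e^{\lambda p/2}$. All of them belong to $\mathcal X$, and they converge to $(\phi,\psi)$ in $(C_b^\infty)^2$ as $p\to\infty$. This proves the density of $\mathcal O_n$.

4. We turn to the general case. Let $\ell$ solve $\dot\ell=-B^\top\ell$, with $\ell(t_0)^\top D(t_0)\ell(t_0)<0$. Set
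$$
m_1:=\ell\cdot m,\qquad Q_1:=\ell^\top Q\ell,\qquad\Sigma_1:=\ell^\top\Sigma\ell.
$$
Then $\dot Q_1-\frac12\Sigma_1=\ell^\top D\ell$. Items 1 to 3 give data $\beta_1,f_1$ for this scalar grid and for the image of $\pi$ under $x\mapsto\ell(0)\cdot x$.

   It remains to complete the drift so that it generates the whole grid. Let $P(t)$ be the orthogonal projection onto $\ell(t)^\perp$, and set
$$
\tilde\beta(t,x):=\frac{\ell}{|\ell|^2}\beta_1(t,\ell\cdot x),\qquad\tilde R:=\int\tilde\beta\,(x-m)^\top d\mu_t,\qquad V:=D-\tfrac12\Sigma-\tilde R-\tilde R^\top .
$$
By (4.4), $\ell^\top V\ell=0$, that is $(I-P)V(I-P)=0$. Hence $Z:=PV(I-\frac12P)$ satisfies $Z+Z^\top=V$. With the sine taken componentwise, define
$$
\beta:=\tilde\beta+P(\dot m-Bm)+\sqrt e\,ZQ^{-1/2}\sin\big(Q^{-1/2}(x-m)\big),\qquad f(t,x):=f_1(t,\ell\cdot x).
$$
Then $\int\beta\,d\mu_t=\dot m-Bm$ and $R=\tilde R+Z$, so $(m,Q)$ solves (3.3).

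   Moreover $\ell\cdot\beta=\beta_1(t,\ell\cdot x)$, and on functions of $\ell\cdot x$ the operator $\Pi_{\mu_t}$ acts as the one-dimensional projection. Therefore $v^p(t,x)=v_1^p(t,\ell(t)\cdot x)$, where $v_1^p$ is the scalar solution. Conclusion 3 follows. ∎

**Corollary 4.6.** *Let $Q^0(t)$ be the covariance of the solution of $dX=BX\,dt+\sigma\,dW$ started from a point. Consider a prescribed $C^\infty$ grid on which the solution of (3.2) satisfies $v^p(0)\to v(0)$ in $L^1(\mu_0)$ for every problem fulfilling Assumptions 1 and 2. Then*
$$
D(t)\ge0\quad\text{and}\quad Q(t)\ge\tfrac12Q^0(t),\qquad t\in[0,T].
$$
*The constant $\frac12$ cannot be increased.*

**Proof.** Theorem 4.5 gives $D\ge0$. The matrix $Y:=Q-\frac12Q^0$ solves $\dot Y=BY+YB^\top+D$ with $Y(0)>0$, so $Y\ge0$. Conversely, the grid with $m=0$, $Q(0)=\epsilon I$ and $D=\epsilon\Sigma$ is covered by Proposition 4.1. Its covariance tends to $\frac12Q^0$ as $\epsilon\to0$. ∎

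**Remark 4.7.**

1. For a grid with affine drift $ax+c$, the margin equals $(a-B)Q+Q(a-B)^\top+\frac12\Sigma$. The condition $D\ge\epsilon\Sigma$ is thus a linear matrix inequality in $a$, which could be imposed in the least squares fit.
2. In the notation of the thermostatic model of [8], a positive margin requires $\mathrm{Cov}(\alpha^i,X^i)<(\sigma^i)^2/(4\kappa^iP^i_{\max})$ on the grid, in every cluster. We do not prove divergence for that particular model, and our results do not conflict with the experiments of [8] at degree two.
3. We leave open the borderline case of a non-negative singular margin, as well as other orders for the three limits.

## 5 An explicit control problem

### 5.1 Model description

Take $d=1$, $B=0$, $\sigma=1$, $A=[-1,1]$, $\nu=\gamma$ and $T>2$. Let $g$ be an even, convex, non-constant $C^2$ function. We assume that $g''$ is locally Lipschitz and that $g'''$ has polynomial growth. Let $G_\tau$ be the Brownian semigroup, and set $v(t,\cdot):=G_{T-t}g$.

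Choose smooth functions $\chi,\zeta$ with values in $[0,1]$ as follows. The function $\chi$ is even and supported in a compact interval $\mathcal I$, and $\chi g'\not\equiv0$. The function $\zeta$ vanishes on $[0,T-\frac12]$ and equals $1$ on $[T-\frac14,T]$. For $L\ge1$, set
$$
\begin{aligned}
\beta(t,x,u)&:=L\zeta(t)\chi(x)u,\\
H_0(t,x,z)&:=\min_{|u|\le1}\{\tfrac12u^2+\beta(t,x,u)z\},\\
f(t,x,u)&:=\tfrac12u^2-H_0(t,x,\partial_xv(t,x)).
\end{aligned}
$$
The running cost is bounded and non-negative. Since $H(t,x,\partial_xv)=0$, the function $v$ solves (1.1), and it is the value function by the usual verification argument. Assumptions 1 and 2 hold.

The Brownian grid $\mathcal N(0,1+t)$ has margin $\frac12$. By Proposition 4.1 and the one-dimensional Sobolev embedding, regression on that grid converges to $v$ locally uniformly.

### 5.2 Divergence of the adaptive scheme

**Theorem 5.1.** *Fix $L$ large enough. For large $p$, the system (3.2)-(3.3) has a solution on $[0,T]$. Its grid converges uniformly to the ideal grid, and its feedback converges to the optimal one in $L^2(\mathcal I)$, uniformly in time. Nevertheless, the following hold.*

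1. *If $g$ is not the restriction of an entire function, for instance if $g(x)=\sqrt{1+x^2}$, then for every $x\in\mathbb R$,*
$$
\limsup_{p\to\infty}|v^p(0,x)|^{1/p}\ge\sqrt{T-1}>1 .
$$
2. *If $g(x)=|x|^3$, then as $p\to\infty$ through even values,*
$$
v^p(0,0)\sim(-1)^{p/2}\,\frac{12(T-1)}{\pi T}\,p^{-5/2}(T-1)^{p/2}.
$$

**Proof.** By symmetry and uniqueness, all the grids are centred and $v^p(t,\cdot)$ is even. Set $g_j:=\langle g,h_j\rangle$ and
$$
\delta_p^2:=\|\partial(g-\Pi g)\|^2=\sum_{j>p}jg_j^2.
$$
The generating function of the Hermite polynomials gives
$$
G_\tau\big[h_j(\cdot/\sqrt Q)\big](x)=\frac1{\sqrt{j!}}\sum_{l\le j/2}\binom j{2l}(2l-1)!!\Big(\frac x{\sqrt Q}\Big)^{j-2l}\Big(\frac\tau Q-1\Big)^l . \tag{5.1}
$$
For $\tau<Q$, this equals $(1-\tau/Q)^{j/2}h_j(x/\sqrt{Q-\tau})$.

1. *The ideal grid.* Since $x\,\partial_xv\ge0$, its variance solves
$$
\dot Q=1-2L\zeta\int|x|\,\chi\,\min(1,L\zeta\chi|\partial_xv|)\,d\mathcal N(0,Q).
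$$
For $t<T$ the function $v(t,\cdot)$ is strictly convex, and $\chi g'\not\equiv0$. So the integral is bounded below by a positive constant on $[T-\frac14,T]\times[1,T+2]$, uniformly in $L\ge1$. We fix $L$ so large that $\dot Q\le-4(T+1)$ on this rectangle.

   Then $Q(t)\ge1+4(T+1)(T-t)$ on $[T-\frac14,T]$. Since $\dot Q\le1$ and $\dot Q$ is bounded, the ideal grid exists on $[0,T]$, and $Q\ge2$ on $[0,T-\frac14]$. In particular, $Q(t)\ge1+T-t$ on $[T-\frac12,T]$.

2. *The period of control.* Duhamel's formula reads
$$
v^p(t)=G_{T-t}\Pi g+\int_t^TG_{s-t}\Pi_{\mu_s^p}F_s\,ds,\qquad F_s:=H(s,\cdot,\partial_xv^p(s)). \tag{5.2}
$$
The function $F_s$ is even and supported in $\mathcal I$. It vanishes for $s\le T-\frac12$, and $|F_s|\le L|\partial_x(v^p-v)(s)|$. Set $E(t):=\|\partial_x(v^p-v)(t)\|_{L^2(\mathcal I)}$.

   Consider an interval $[t_*,T]\subset[T-\frac12,T]$ on which the solution exists and $|Q^p-Q|\le\frac14$. For $t\le s$ in this interval, $Q^p(s)-(s-t)\ge\frac14$. By (2.1) and (5.1),
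$$
\|\partial_xG_{s-t}\Pi_{\mu_s^p}F_s\|_{L^2(\mathcal I)}\le C\sup_j\big(\sqrt j\,e^{-cj(s-t)}\big)E(s)\le\frac{C\,E(s)}{\sqrt{s-t}} .
$$
By Jensen's inequality, $\|\partial_xG_{T-t}(g-\Pi g)\|_{L^2(\mathcal I)}\le C\delta_p$. The singular Gronwall lemma yields $E\le C\delta_p$, and then (3.3) yields $|Q^p(t)-Q(t)|\le C\delta_p(T-t)$.

   Since $\delta_p\to0$, for large $p$ these bounds extend to $[T-\frac12,T]$, and $Q^p\ge1$ there. On $[0,T-\frac12]$ we have $\dot Q^p=\dot Q=1$, and both feedbacks vanish. The minimizer $u^*$ is Lipschitz in $z$, so the assertions on existence, on the grid and on the feedback follow.

3. *The value at time zero.* Fix $x$. With $Z$ standard Gaussian, set
$$
M_j(r):=\mathbb E(x+\sqrt rZ)^j,\qquad W_j:=G_Th_j(x)=\frac{M_j(T-1)}{\sqrt{j!}} .
$$
Let $j\ge2$ be even and $r\in[1,T-1]$. We have $M_j=xM_{j-1}+(j-1)rM_{j-2}$, with $xM_{j-1}\ge0$ and $M_{j-1}^2\le M_jM_{j-2}$. Hence
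$$
(j-1)rM_{j-2}\le M_j\le CjM_{j-2}.
$$
The lower bound gives $W_j\ge(T-1)\sqrt{1-1/j}\,W_{j-2}$. So there is $\varrho<1$ with $W_j\le C\varrho^{p-j}W_p$ for all even $j\le p$, when $p$ is even. The upper bound gives $\partial_rM_j=\frac12j(j-1)M_{j-2}\ge cjM_j$.

   Let $s\in[T-\frac12,T]$. Since $Q^p(s)\ge1$ and $T>2$,
$$
|s/Q^p(s)-1|\le r(s):=\max(1,s-1)\le T-1-c(T-s).
$$
By (5.1), for even $j$,
$$
\big|G_s[h_j(\cdot/\sqrt{Q^p(s)})](x)\big|\le\frac{M_j(r(s))}{\sqrt{j!}}\le e^{-cj(T-s)}W_j .
$$
Since $F_s$ is supported in $\mathcal I$, its $j$-th Hermite coefficient for $\mu_s^p$ is at most $C(1+j)^{-1/4}\delta_p$ in absolute value. We integrate in $s$ and sum over $j$ in (5.2). For even $p$, this gives
$$
v^p(0,x)=\sum_{j\le p}g_jW_j+O\big(p^{-5/4}\delta_pW_p\big). \tag{5.3}
$$

4. *Proof of statement 1.* Taylor's formula and (2.1) give $|h_j(z)|\le e^{\sqrt j|z|}$ for $z\in\mathbb C$. If $g$ is not entire, there is therefore a sequence $j_l\to\infty$ with $|g_{j_l}|^{1/j_l}\to1$.

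   Our assumptions give $\sum j^3g_j^2<\infty$. Let $p=p_l$ maximize $j^{3/2}|g_j|$ over $j\ge j_l$. Then $p$ is even, $|g_p|^{1/p}\to1$, and
$$
\delta_p^2\le\delta_{p-2}^2\le p^3g_p^2\sum_{j\ge p}j^{-2}\le Cp^2g_p^2 .
$$
By (5.3),
$$
v^p(0,x)-v^{p-2}(0,x)=g_pW_p\big(1+O(p^{-1/4})\big).
$$
We conclude because $W_p\ge(T-1)^{p/2}|h_p(0)|$.

5. *Proof of statement 2.* The fourth derivative of $|x|^3$ is $12$ times the Dirac mass at zero. Four integrations by parts give
$$
g_j=\frac{12\,h_j(0)}{\sqrt{2\pi}\,(j-1)(j-3)},\qquad j\ge4\text{ even}.
$$
Hence $|g_j|$ is of order $j^{-9/4}$ for even $j$, and $\delta_p=O(p^{-5/4})$. The remainder in (5.3) is thus $O(p^{-1/4}|g_p|W_p)$. At $x=0$,
$$
g_jW_j\sim(-1)^{j/2}\,\frac{12}\pi\,j^{-5/2}(T-1)^{j/2}.
$$
The ratio $g_{j-2}W_{j-2}/(g_jW_j)$ tends to $-1/(T-1)$. The sum in (5.3) is therefore equivalent to $\frac{T-1}Tg_pW_p$. ∎

## 6 Appendix

### 6.1 Gauss-Hermite nodes

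Let $y_0,\dots,y_p$ be the zeros of $h_{p+1}$, and set $\lambda_i:=h_{p+1}'(y_i)^{-2}$. The Gauss quadrature formula [11] states that $\int\varphi\,d\gamma=\sum_i\lambda_i\varphi(y_i)$ for every $\varphi\in P_{2p+1}$. The following facts are classical, and we include a proof.

**Lemma 6.1.** *The polynomials $k_i(y):=h_{p+1}(y)/(y-y_i)$ form an orthonormal basis of $P_p$. For $i\ne j$,*
$$
\langle k_i,\partial k_j\rangle=\frac1{y_i-y_j},\qquad|y_i-y_j|\ge p^{-1/2},\qquad|y_i|\le2\sqrt p,\qquad\lambda_i\le C\sqrt p\,\gamma(y_i).
$$

**Proof.** Orthonormality and the first identity follow from the quadrature formula. The next two bounds follow from (2.1) and the identity $y_i=\langle yk_i,k_i\rangle=2\langle\partial k_i,k_i\rangle$.

The function $u:=h_{p+1}\sqrt\gamma$ solves $u''+\omega u=0$, where $\omega:=p+\frac32-\frac14y^2$. On $[-2\sqrt p,2\sqrt p]$ we have $\omega\ge\frac32$. The function $S:=u^2+u'^2/\omega$ is non-decreasing in $|y|$ there, because $S'=-u'^2\omega'/\omega^2$. By Section 2, $S(0)\ge cp^{-1/2}$. Hence
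$$
\gamma(y_i)/\lambda_i=u'(y_i)^2=\omega(y_i)S(y_i)\ge cp^{-1/2}.\qquad∎
$$

### 6.2 Coupling two polynomials in three steps

For $c\in\mathbb R^{p+1}$, define the operator $M_c$ on $P_p$ by $M_ck_i=c_ik_i$. Equivalently,
$$
\langle q,M_cu\rangle=\sum_ic_i\lambda_iq(y_i)u(y_i).
$$
We call $c$ *neutral* if $\sum_ic_i\lambda_i=\sum_ic_i\lambda_iy_i=0$.

**Lemma 6.2.** *There is an absolute integer $K_0\ge0$ such that, for large $p$ and all $q,u\in P_p$, there are neutral vectors $c,c',c''\in[-1,1]^{p+1}$ with*
$$
|\langle q,M_c\,\partial M_{c'}\,\partial M_{c''}u\rangle|\ge p^{-K_0}\|q\|\,\|u\|.
$$

**Proof.** We may assume $\|q\|=\|u\|=1$. We write $a\lesssim b$ when $a\le p^Cb$ for large $p$, with an absolute $C$. It suffices to find vectors whose entries are $\lesssim1$ in absolute value, and to rescale them.

1. Let $a,b$ be the two nodes of largest weight. A monic quadratic has squared norm at least $2$, so $\sum_i\lambda_i(y_i-a)^2(y_i-b)^2\ge2$. Hence the third largest weight is $\gtrsim1$.

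   Given $j$, choose two of the three heaviest nodes, both different from $y_j$, and solve the two neutrality equations. By Lemma 6.1, this gives a neutral vector $c^j$ supported on three indices, with $c^j_j=1$ and two other entries of size $\lesssim\lambda_j\le1$.

2. Choose $j$ with $|\langle u,k_j\rangle|\ge(p+1)^{-1/2}$, and set $c'':=c^j$. Then $M_{c''}u=\sum_{l\in J}z_lk_l$, where $|J|=3$ and $|z_j|\gtrsim1$. For $i\notin J$,
$$
\langle k_i,\partial M_{c''}u\rangle=\sum_{l\in J}\frac{z_l}{y_i-y_l}=\frac{\Theta(y_i)}{\prod_{l\in J}(y_i-y_l)} .
$$
Here $\Theta$ is a polynomial of degree at most two, and $|\Theta(y_j)|\gtrsim1$. By Lagrange interpolation, among any three nodes there is one at which $|\Theta|\gtrsim1$. Therefore $|\langle k_i,\partial M_{c''}u\rangle|\gtrsim1$ for all but at most five indices $i$.

   The same argument gives a neutral $c$ with $|\langle\partial k_i,M_cq\rangle|\gtrsim1$ for all but at most five indices.

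3. At most $2p^{3/4}+1$ nodes lie in $[-p^{1/4},p^{1/4}]$. We can thus choose $i$ outside the ten exceptional indices, with $|y_i|>p^{1/4}$. Then $\lambda_i\le C\sqrt p\,e^{-\sqrt p/2}$. With $c':=c^i$,
$$
\langle q,M_c\partial M_{c'}\partial M_{c''}u\rangle=\sum_lc'_l\,\langle\partial k_l,M_cq\rangle\,\langle k_l,\partial M_{c''}u\rangle .
$$
The term $l=i$ has size $\gtrsim1$. The two other terms have size $\lesssim\lambda_i$, which is negligible. ∎

### 6.3 Proof of Lemma 4.4

Take $K:=K_0+3$ and $\theta:=e^{-\sqrt p}$. Fix an even smooth probability density $\rho$ supported in $]-\frac12,\frac12[$, and set $\rho_\eta:=\eta^{-1}\rho(\cdot/\eta)$. For a neutral $c\in[-1,1]^{p+1}$, define
$$
\Phi_c(y):=\frac1{\gamma(y)}\sum_ic_i\lambda_i\,\rho_\eta(y-y_i).
$$
This function is orthogonal to $1$ and $y$. For $|y-y_i|\le\eta$, Lemma 6.1 gives $\lambda_i/\gamma(y)\le C\sqrt p$. Hence $\|\Phi_c\|_{C^r}\le C_rp^{C_r}$.

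Translation by $a$ acts on $P_p$ as $e^{a\partial}$. Thus, for $q,u\in P_p$,
$$
\langle q,\Phi_cu\rangle=\int\rho_\eta(a)\,\langle e^{a\partial}q,M_ce^{a\partial}u\rangle\,da .
$$
By (2.1), the operator $u\mapsto\Pi(\Phi_cu)$ equals $M_c+O(\eta\sqrt p)$ in norm.

Consider a time interval of length $\eta$ and midpoint $\bar t$, and set $\varphi(t,y):=\theta\rho_\eta(t-\bar t)\Phi_c(y)$. This function has properties 1 and 2. Between any two times of the interval, both $U^\phi$ and $U^{\phi+\varphi}$ equal $I+O(\eta p+\theta\sqrt p)$. By Duhamel's formula, the propagators across the interval satisfy
$$
U^{\phi+\varphi}-U^\phi=\theta\big(M_c\,\partial+O(\eta p^{3/2}+\theta p)\big).
$$

Apply Lemma 6.2 to $q$ and $u=\partial w$. Use the resulting vectors $c,c',c''$ on the three successive thirds of $[s,s+3\eta]$. The operator $\Delta$ is the product of the three differences, so
$$
\Delta=\theta^3\big(M_c\partial M_{c'}\partial M_{c''}\partial+O(\eta p^{5/2}+\theta p^2)\big).
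$$
Since $\Delta$ vanishes on constants, we may assume $\langle w,1\rangle=0$. Then $\|w\|\le\|\partial w\|$. The remainder is $o(p^{-K_0})$, and for large $p$ we obtain
$$
|\langle q,\Delta w\rangle|\ge\tfrac12\theta^3p^{-K_0}\|q\|\,\|\partial w\|\ge e^{-4\sqrt p}\|q\|\,\|\partial w\|.\qquad∎
$$

## References

[1] S. Agmon and L. Nirenberg. Lower bounds and uniqueness theorems for solutions of differential equations in a Hilbert space. *Comm. Pure Appl. Math.*, 20:207–229, 1967.

[2] J.-F. Chassagneux and A. Richou. Numerical stability analysis of the Euler scheme for BSDEs. arXiv:1407.0887.

[3] H. Cramér. On some classes of series used in mathematical statistics. In *Proceedings of the Sixth Scandinavian Congress of Mathematicians*, Copenhagen, 1925.

[4] I. Exarchos and E. A. Theodorou. Stochastic optimal control via forward and backward stochastic differential equations and importance sampling. *Automatica*, 87:159–165, 2018.

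[5] E. Gobet, J. G. López-Salas and C. Vázquez. Quasi-regression Monte-Carlo scheme for semi-linear PDEs and BSDEs with large scale parallelization on GPUs. arXiv:2407.21084.

[6] E. Gobet and P. Turkedjiev. Linear regression MDP scheme for discrete backward stochastic differential equations under general conditions. *Math. Comp.*, 85:1359–1391, 2016.

[7] D. Funaro and O. Kavian. Approximation of some diffusion evolution equations in unbounded domains by Hermite functions. *Math. Comp.*, 57:597–619, 1991.

[8] L. Izydorczyk, N. Oudjane and F. Russo. A fully backward representation of semilinear PDEs applied to the control of thermostatic loads in power systems. arXiv:2104.13641, 2021.

[9] H. Ma, W. Sun and T. Tang. Hermite spectral methods with a time-dependent scaling for parabolic equations in unbounded domains. *SIAM J. Numer. Anal.*, 43:58–75, 2005.

[10] Y. Mei and A. Taghvaei. Time-reversal solution of BSDEs in stochastic optimal control: a linear quadratic study. arXiv:2410.04615, 2024.

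[11] G. Szegő. *Orthogonal Polynomials*. American Mathematical Society, fourth edition, 1975.
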